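\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}

\title{Opportunistic Response-Based Approachability\\ and its Optimal Convergence Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

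\begin{document}
\maketitle

\begin{abstract}
In a repeated game with vector rewards, a response map assigns an action of the agent to each action of the opponent. The algorithm of Bernstein and Shimkin uses such a map to steer the average reward, at rate $n^{-1/2}$, to the convex hull of the rewards of all responses. An \emph{opportunistic} algorithm must approach a smaller set, which counts only responses to mixtures of the actions that the opponent has actually used. The best known rates for this task are $n^{-1/4}$ in polynomial time and $n^{-1/3}$ with no limit on computation, and it has been open whether $n^{-1/2}$ is possible. We give an efficient deterministic algorithm with rate $O((m\log(mn)/n)^{1/3})$, where $m$ is the dimension of the agent's action set. Its guarantee contains the theorem of Bernstein and Shimkin as a special case, with the same constant. We then prove that the exponent $1/3$ cannot be improved by any strategy, even for three-dimensional rewards. Once $m$ is polylogarithmic in $n$, the upper and lower bounds agree up to logarithmic factors. Both bounds extend to the case where a given number of the opponent's actions are to be discarded as outliers, for which no efficient algorithm was known for general response maps.
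\end{abstract}

\section{Introduction}\label{sec:intro}

Consider an agent and an opponent who repeatedly choose actions $p_n$ and $q_n$ from convex sets, and thereby generate a reward vector $r(p_n,q_n)$ that is affine in each action. Suppose that the agent has decided on a \emph{response} $p^*(q)$ to every action $q$, namely the action it would take if $q$ were announced beforehand. By the approachability theorem of \citet{Blackwell56}, the agent needs no announcement to drive its average reward to the convex hull of the vectors $r(p^*(q),q)$. \citet{BS15} showed how to do so by solving one scalar zero-sum game and evaluating one response per stage. Their main theorem bounds the distance to the target after $n$ stages by $\rho/\sqrt n$, where $\rho$ is the span of the rewards. The algorithm was designed for generalized no-regret problems, and has recently been used to obtain optimal bounds on linear swap regret \citep{AFFLS26}.

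The order $n^{-1/2}$ cannot be improved in general, but the target set can. It accounts for every action available to the opponent, including those that are never used. If play stays in a convex subset $Q$, one would like to approach the set $S(Q)$ generated by the responses to $Q$ alone, without knowing $Q$ in advance. This goal was named \emph{opportunistic approachability} by \citet{BMS14}, who attained it through calibrated forecasts. A related refinement of the target was studied by \citet{MPS14}.

The best rates known to us are those of \citet{MMOSZ26}. With $m$ the dimension of the agent's action set, they obtain the rate $O(m^{1/2}n^{-1/4})$ in polynomial time, and $O(m^{1/3}n^{-1/3})$ in time that may be exponential in $m$. They reach $n^{-1/2}$ when the reward is scalar or the opponent's action set has dimension at most two. They also treat a \emph{statistical} version of the problem, in which a fraction of the opponent's actions may fall outside $Q$, by algorithms that take exponential time in general. Two questions are left open there. The first is whether $n^{-1/2}$ can be attained efficiently in higher dimensions, or whether there is a lower bound of order $n^{-1/3}$. The second is whether the statistical version admits an efficient algorithm with a polynomial rate.

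In this paper we strengthen the theorem of Bernstein and Shimkin to an opportunistic one, and answer both questions, the first up to logarithmic factors. Theorem~\ref{thm:main} gives an efficient algorithm whose distance to the opportunistic target is at most
\[
\rho\,\min\Big\{3\Big(\frac{\kappa_n}{n}\Big)^{1/3},\ \frac1{\sqrt n}+\frac{2\kappa_nN_n}{n}\Big\},
\qquad \kappa_n=6(m+1)\ln(1+2mn).
\]
Here $N_n$ counts the stages at which the opponent leaves the convex hull of the actions already seen or anticipated. If all actions are anticipated, then $N_n=0$ and the original theorem is recovered. Theorem~\ref{thm:outliers} extends the cube-root bound to $k$ outliers, still with an efficient algorithm. Theorem~\ref{thm:lower} gives a lower bound of order $((m+k)/n)^{1/3}/\ln^3n$ for all strategies when $m$ is at least polylogarithmic in $n$. It also gives, for each $\epsilon>0$, a single fixed game in which the error is at least of order $n^{-1/3-\epsilon}$. Thus the rate $n^{-1/2}$ is impossible, whatever dependence on the dimensions is allowed.

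Section~\ref{sec:review} sets up the model. Section~\ref{sec:algo} presents and analyzes the basic algorithm, and Section~\ref{sec:outliers} extends it to outliers. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:app} gives an application to constrained regret minimization, and Section~\ref{sec:conc} lists what remains open. Two geometric lemmas are proved in the appendices.

\section{Review of Response-Based and Opportunistic Approachability}\label{sec:review}

We first fix the model and recall the result to be improved, and then define the opportunistic target sets.

\subsection{Response-Based Approachability}

The action sets $\cP\subset\RR^m$ of the agent and $\cQ\subset\RR^d$ of the opponent are compact and convex, with $m\ge1$. The reward function $r:\cP\times\cQ\to\RR^\ell$ is affine in each argument, and $\rho>0$ is a known bound on its Euclidean span:
\[
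\|r(p,q)-r(p',q')\|\le\rho\qquad\text{for all }p,p'\in\cP,\ q,q'\in\cQ .
\]
At stage $n$ the agent chooses $p_n$ and then observes $q_n$. We write $r_n=r(p_n,q_n)$ and $\bar r_n=n^{-1}\sum_{t\le n}r_t$. In a matrix game, $\cP$ and $\cQ$ are the simplices of mixed actions, and a pure action of the opponent is a vertex of $\cQ$.

A \emph{response map} is any function $p^*:\cQ\to\cP$. No continuity is assumed, and our algorithms access it only by evaluation. For a convex set $Q\subset\cQ$, let
\[
S(Q)=\conv\{r(p^*(q),q):q\in Q\}.
\]
By Blackwell's dual condition, a closed convex set is approachable exactly when it contains $S(\cQ)$ for some response map.

\begin{theorem}[\citealp{BS15}]\label{thm:BS}
By solving one scalar zero-sum game and evaluating one response per stage, the agent can ensure that $\dist(\bar r_n,S(\cQ))\le\rho/\sqrt n$ for every $n\ge1$ and every sequence of the opponent's actions.
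\end{theorem}

\subsection{Opportunistic Target Sets}

Let $Q_0\subset\cQ$ be a compact convex set, possibly empty, of actions that the agent anticipates from the start. Define
\[
Q_n=\conv\big(Q_0\cup\{q_1,\dots,q_n\}\big),\qquad N_n=\big|\{t\le n:q_t\notin Q_{t-1}\}\big| .
\]
The target at stage $n$ is $S(Q_n)\subset S(\cQ)$. The choice $Q_0=\cQ$ gives the problem of Theorem~\ref{thm:BS}, while $Q_0=\emptyset$ gives the \emph{strictly} opportunistic problem.

One unusual action may enlarge $Q_n$ considerably. To discard $k<n$ such actions, let
\[
Q_n^k=\bigcap_{I\subset\{1,\dots,n\},\ |I|\ge n-k}\conv\{q_t:t\in I\}.
\]
This set is convex, grows with $n$, and lies in every convex set that contains all but $k$ of $q_1,\dots,q_n$. For $k=0$ it is the set $Q_n$ with $Q_0=\emptyset$. For $k=\lfloor\varepsilon n\rfloor$, the set $S(Q_n^k)$ is the target of the $\varepsilon$-\emph{statistically} opportunistic problem of \citet{MMOSZ26}.

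\section{Opportunistic Response-Based Approachability}\label{sec:algo}

This section describes the basic algorithm and proves its convergence bound. We work in the following coordinates.

\begin{assumption}\label{asm:round}
The set $\cP$ contains the unit ball of $\RR^m$ and lies in the concentric ball of radius $m$.
\end{assumption}

By John's theorem, this can always be arranged by a choice of coordinates in the affine hull of $\cP$. For a matrix game one takes a regular simplex. A larger outer radius would change only the argument of the logarithm in
\[
\kappa_n=6(m+1)\ln(1+2mn).
\]

The idea is as follows. Like Bernstein and Shimkin, we make the rewards track a sequence of target points produced by the response map, and steer in the direction of the accumulated difference. As long as the opponent stays in $Q_{n-1}$, a minimax action against $Q_{n-1}$ serves this purpose. When it does not, we freeze the direction and let a scalar learning procedure play until the error in that direction is small compared with the squared length of the delay. Frozen directions with an inner learner appear in \citet{MPS14} and \citet{MMOSZ26}, and the latter also play against the hull of past actions when $d\le2$. What differs here is the inner procedure and the rule for releasing the direction.

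\paragraph{Blocks.}
The stages are divided into consecutive blocks. For a stage $n$, let $s=s(n)<n$ be the last stage of the preceding block, with $s=0$ in the first block. After observing $q_n$, the agent selects a target point $r_n^*$ in the range of $r$, which applies to the whole current block. It sets
\begin{equation}\label{eq:Lambda}
D_n=\sum_{t=s+1}^n(r_n^*-r_t),\qquad \Lambda_n=\Lambda_s+D_n,\qquad \Lambda_0=0 .
\end{equation}
Hence $\bar r_n+\Lambda_n/n$ is a convex combination of $r_n^*$ and the final target points of the earlier blocks. The block is closed at stage $n$ if and only if
\begin{equation}\label{eq:close}
n-s\ge G\qquad\text{and}\qquad \Lambda_s\cdot D_n\le\rho^2(n-s)^2 .
\end{equation}
The minimal length $G$ is a positive integer, equal to $1$ in the basic algorithm.

Each block has its own scalar loss. Fix any value $r^0$ of $r$, and let $\lambda=\Lambda_s/\|\Lambda_s\|$, with $\lambda=0$ if $\Lambda_s=0$. Put
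\[
f(p,q)=\frac{\lambda\cdot(r^0-r(p,q))}{\rho},\qquad \varphi(q)=\min_{p\in\cP}f(p,q).
\]
The values of $f$ lie in $[-1,1]$, any two of them differ by at most $1$, and $\varphi$ is concave. For a nonempty compact convex $Q\subset\cQ$, the minimax theorem gives
\[
\val(Q):=\max_{q\in Q}\varphi(q)=\min_{p\in\cP}\max_{q\in Q}f(p,q).
\]

\paragraph{The level procedure.}
The inner procedure faces affine losses $f_1,f_2,\ldots:\cP\to[-1,1]$. Along with an action $p_t$ it chooses a level $c_t$, and it takes a Newton step when the loss exceeds that level. Write $\|w\|_A^2=w^\top Aw$. Start from $z_1=0\in\RR^{m+1}$ and $A_1=I/(m^2+1)$, and let
\begin{equation}\label{eq:level}
\begin{aligned}
w_t=(p_t,c_t)&=\argmin_{w=(p,c)\in\cP\times[-1,1]}\Big\{c+\tfrac12\|w-z_t\|_{A_t}^2\Big\},\\
g_t&=\begin{cases}(\nabla f_t,-1)&\text{if }f_t(p_t)>c_t,\\ 0&\text{otherwise,}\end{cases}\\
A_{t+1}&=A_t+g_tg_t^\top,\qquad z_{t+1}=w_t-3A_{t+1}^{-1}g_t .
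\end{aligned}
\end{equation}
The complete strategy is given as Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\caption{Opportunistic Response-Based Approachability}\label{alg:main}
\textbf{Initialization:} Set $s=0$, $\Lambda_0=0$ and $G=1$.

\textbf{At stage $n=1,2,\dots$}, with $f$ and $\varphi$ determined by $\Lambda_s$:
\begin{enumerate}
\item If $n=s+1$, play $p_n\in\argmin_{p\in\cP}\max_{q\in Q_{n-1}}f(p,q)$, or any action if $Q_{n-1}=\emptyset$. Observe $q_n$, and initialize a new copy of the level procedure.
\item If $n>s+1$, play the next action of the level procedure. Observe $q_n$, and pass the loss $f(\cdot,q_n)$ to the procedure.
\item Find $q_n^*\in\argmax_{q\in Q_n}\varphi(q)$, and set $r_n^*=r(p^*(q_n^*),q_n^*)$.
\item Compute $D_n$ and $\Lambda_n$ by \eqref{eq:Lambda}. If \eqref{eq:close} holds, set $s=n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
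Under Assumption~\ref{asm:round}, Algorithm~\ref{alg:main} ensures that
\begin{equation}\label{eq:main}
\dist\big(\bar r_n,S(Q_n)\big)\le\frac{\|\Lambda_n\|}{n}\le
\rho\,\min\Big\{3\Big(\frac{\kappa_n}{n}\Big)^{1/3},\ \frac1{\sqrt n}+\frac{2\kappa_nN_n}{n}\Big\}
\end{equation}
for every $n\ge1$ and every sequence of the opponent's actions.
\end{theorem}

If $Q_0=\cQ$, then $N_n=0$ and every block has length one. The algorithm is then that of Bernstein and Shimkin, and \eqref{eq:main} gives Theorem~\ref{thm:BS}. If $Q_0=\emptyset$ and the opponent uses finitely many distinct actions, then $N_n$ is bounded, and the smaller target is approached at the rate $(1+o(1))\rho/\sqrt n$. The bound does not involve $d$ or $\ell$, and the horizon need not be known.

The computational requirements per stage are one evaluation of $p^*$, at most two scalar zero-sum games, and at most one convex quadratic program over $\cP\times[-1,1]$. When $\cP$ and $Q_0$ are explicitly given polytopes, the games are linear programs of size polynomial in $n$ and the problem data. As in Theorem~\ref{thm:BS}, we take the solutions of these programs to be exact.

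Theorem~\ref{thm:main} rests on the next result, which applies to any choice of actions and target points.

\begin{proposition}\label{prop:blocks}
Let the blocks be formed by \eqref{eq:Lambda} and \eqref{eq:close}. Fix $n$ and $\kappa\ge G$, and suppose that
\begin{equation}\label{eq:cond}
\Lambda_{s(t)}\cdot D_t\le\kappa\rho\,\|\Lambda_{s(t)}\|\qquad\text{for all }t\le n .
\end{equation}
\begin{itemize}
\item[(i)] Then $\|\Lambda_n\|\le3\rho\,\kappa^{1/3}n^{2/3}$.
\item[(ii)] Suppose also that $G=1$, and that at most $N$ of the blocks begun by stage $n$ have $\Lambda_s\cdot D_{s+1}>0$ at their first stage $s+1$. Then $\|\Lambda_n\|\le\rho(\sqrt n+2\kappa N)$.
\end{itemize}
\end{proposition}

To verify \eqref{eq:cond} we need a bound for the level procedure. Its benchmark is the best \emph{worst-case} loss of a fixed action. This criterion is called max-regret by \citet{BGMM26}, who bound it by a minimax argument. Procedure \eqref{eq:level} is a variant of the online Newton step of \citet{HAK07}. That this method has logarithmic regret on linear losses whose regret terms are nonnegative was used by \citet{STBO25} in inverse optimization. The level variable creates this sign condition in our setting.

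\begin{lemma}\label{lem:level}
Let $n\ge1$ and $0\le L\le n$. If $(p,v)\in\cP\times[-1,1]$ satisfies $f_t(p)\le v$ for all $t\le L$, then the actions in \eqref{eq:level} satisfy
\[
\sum_{t=1}^L\big(f_t(p_t)-v\big)\le\frac12+\frac92(m+1)\ln(1+2mL)\le\kappa_n-2 .
\]
\end{lemma}

\begin{proof}
Let $w=(p,v)$ and $x_t=g_t\cdot(w_t-w)$. If $g_t\ne0$, then $x_t=(f_t(p_t)-c_t)+(v-f_t(p))$, and both terms lie in $[0,2]$. If $g_t=0$, then $f_t(p_t)-c_t\le0=x_t$. In either case,
\[
0\le x_t\le4\qquad\text{and}\qquad f_t(p_t)-c_t\le x_t .
\]
The objective minimized by $w_t$ is $1$-strongly convex with respect to $\|\cdot\|_{A_t}$, so
\[
c_t-v\le\tfrac12\|w-z_t\|_{A_t}^2-\tfrac12\|w-w_t\|_{A_t}^2 .
\]
Expanding the definitions of $z_{t+1}$ and $A_{t+1}$ gives
\[
\tfrac12\|w-z_{t+1}\|_{A_{t+1}}^2=\tfrac12\|w-w_t\|_{A_t}^2+\tfrac12x_t^2-3x_t+\tfrac92\,g_t^\top A_{t+1}^{-1}g_t .
\]
Since $\frac12x_t^2-3x_t\le-x_t$, the last three displays yield
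\[
f_t(p_t)-v\le\tfrac12\|w-z_t\|_{A_t}^2-\tfrac12\|w-z_{t+1}\|_{A_{t+1}}^2+\tfrac92\,g_t^\top A_{t+1}^{-1}g_t .
\]
We sum over $t$. By Assumption~\ref{asm:round}, $\|w-z_1\|_{A_1}^2\le1$. Furthermore,
\[
g_t^\top A_{t+1}^{-1}g_t=1-\frac{\det A_t}{\det A_{t+1}}\le\ln\frac{\det A_{t+1}}{\det A_t}.
\]
As $|f_t|\le1$ on the unit ball, we have $\|g_t\|^2\le2$. The inequality of arithmetic and geometric means then gives
\[
\frac{\det A_{L+1}}{\det A_1}\le\Big(1+\frac{2L(m^2+1)}{m+1}\Big)^{m+1}\le(1+2mL)^{m+1},
\]
which proves the first inequality. The second holds because $\frac32(m+1)\ln(1+2mn)\ge3\ln3>\frac52$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:blocks}]
By scaling, take $\rho=1$. Let $t\le n$, $s=s(t)$ and $L=t-s$. Since $\|D_t\|\le L$,
\begin{equation}\label{eq:rec}
\|\Lambda_t\|^2\le\|\Lambda_s\|^2+2\Lambda_s\cdot D_t+L^2 .
\end{equation}
If $L>G$, the second condition in \eqref{eq:close} failed at stage $t-1$. By \eqref{eq:cond}, in that case,
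\begin{equation}\label{eq:length}
(L-1)^2<\Lambda_s\cdot D_{t-1}\le\kappa\|\Lambda_s\| .
\end{equation}

(i) Let $H=\max_{t\le n}\|\Lambda_t\|$, and note that $H\le n$. By \eqref{eq:length} and $1\le G\le\kappa$, we always have $L\le\kappa+\sqrt{\kappa H}$. By \eqref{eq:rec}, a closed block increases the squared norm by at most $3L^2$, and a block still open increases it by at most $2\kappa H+L^2$. The block lengths add up to at most $n$, so
\[
H^2\le3n\big(\kappa+\sqrt{\kappa H}\big)+2\kappa H .
\]
Write $y=(\kappa/n)^{1/3}$ and $H=xyn$. We must show that $x\le3$. If $y\ge1/3$, this follows from $H\le n$. Otherwise, the last display gives
\[
x^2\le3y+3\sqrt x+2xy^2\le1+3\sqrt x+2x/9 .
\]
For $x\ge3$, division by $x^2$ would give $1\le\frac19+\frac1{\sqrt3}+\frac2{27}$, which is false.

(ii) A block with $\Lambda_s\cdot D_{s+1}\le0$ is closed at once, and $\|\Lambda_{s+1}\|^2\le\|\Lambda_s\|^2+1$. In any other block we have $L^2-L\le2(L-1)^2\le2\kappa\|\Lambda_s\|$, trivially for $L=1$ and by \eqref{eq:length} for $L\ge2$. There, \eqref{eq:cond} and \eqref{eq:rec} give
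\[
\|\Lambda_t\|^2\le\|\Lambda_s\|^2+4\kappa\|\Lambda_s\|+L\le(\|\Lambda_s\|+2\kappa)^2+L .
\]
The claim follows by induction over the blocks, since $(\sqrt s+a)^2+L\le(\sqrt{s+L}+a)^2$ for $a\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All target points chosen up to stage $n$ lie in the convex set $S(Q_n)$. So does $\bar r_n+\Lambda_n/n$, which proves the first inequality. Next, whatever the response to $q_n^*$ is, we have $f(p^*(q_n^*),q_n^*)\ge\varphi(q_n^*)$. Therefore
\begin{equation}\label{eq:key}
\Lambda_s\cdot D_n\le\rho\,\|\Lambda_s\|\sum_{t=s+1}^n\big(f(p_t,q_t)-\varphi(q_n^*)\big).
\end{equation}
Let $v=\varphi(q_n^*)=\val(Q_n)$. There is an action $p$ with $f(p,q_t)\le v$ for all $t\le n$. The first term of the sum in \eqref{eq:key} is at most $1$, and by Lemma~\ref{lem:level} the other terms add up to at most $\kappa_n-2$. The same argument applies at every earlier stage, and $\kappa_n$ is increasing, so \eqref{eq:cond} holds with $\kappa=\kappa_n$.

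Finally, suppose that a block begins with $q_{s+1}\in Q_s$. Then $Q_{s+1}=Q_s$, and Step~1 ensures that $f(p_{s+1},q_{s+1})\le\val(Q_s)=\varphi(q_{s+1}^*)$. By \eqref{eq:key}, $\Lambda_s\cdot D_{s+1}\le0$. Both parts of Proposition~\ref{prop:blocks} thus apply, the second with $N=N_n$.
\end{proof}

\section{Extension to Outliers}\label{sec:outliers}

We turn to the target $S(Q_n^k)$, for a given $k\ge0$. Since the response map may be discontinuous, it must be evaluated at points that lie exactly in $Q_n^k$. We shall produce such points without optimizing over that set. Let
\[
G=2k(d+1)(d+2)+1 .
\]

\begin{lemma}\label{lem:deep}
Given $y_1,\dots,y_G\in\RR^d$, a deterministic procedure finds a point that belongs to $\conv\{y_j:j\notin I\}$ for every index set $I$ with $|I|\le k$. For rational input, its running time is polynomial in the input length.
\end{lemma}

Such a point is an approximate centerpoint. Polynomial-time methods for approximate centerpoints go back to the randomized algorithm of \citet{CEMST96}; see \citet{Cher24} and \citet{DP26} for recent ones. Appendix~A gives a short proof of the form stated here.

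We modify Algorithm~\ref{alg:main} as follows. Blocks are formed by \eqref{eq:Lambda} and \eqref{eq:close}, with the present value of $G$. The stages of a block are split into groups $I_1,\dots,I_G$, initially empty, each with its own new copy of the level procedure. The value of group $j$ is
\[
v_j=\val\big(\conv\{q_t:t\in I_j\}\big),
\]
with $v_j=-\infty$ while $I_j$ is empty. Steps 1--3 are replaced by these three steps.
\begin{enumerate}
\item Choose a group $j$ of smallest value, and play the next action of its procedure. Observe $q_n$, pass $f(\cdot,q_n)$ to that procedure, add $n$ to $I_j$, and update $v_j$.
\item If $n-s<G$, set $r_n^*=r_s^*$, where $r_0^*=r^0$.
\item If $n-s\ge G$, all groups are nonempty. For each $j$, let $y_j$ maximize $\varphi$ over $\conv\{q_t:t\in I_j\}$. Let $q_n^*$ be the point given by Lemma~\ref{lem:deep}, and set $r_n^*=r(p^*(q_n^*),q_n^*)$.
\end{enumerate}
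The first step and its analysis are modeled on the list scheduling rule of \citet{Graham66}.

\begin{theorem}\label{thm:outliers}
Under Assumption~\ref{asm:round}, for every $n\ge G$ and every sequence of the opponent's actions, the set $Q_n^k$ is nonempty and the modified algorithm ensures that
\[
\dist\big(\bar r_n,S(Q_n^k)\big)\le3\rho\Big(\frac{G\kappa_n}{n}\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}
We first check that the target points are admissible. Deleting $k$ stages affects at most $k$ groups, and $q_n^*$ is in the convex hull of the points $y_j$ of the other groups. Hence $q_n^*\in Q_n^k$ whenever Step~3 is executed. The first block closes at stage $G$, because $\Lambda_0=0$. As the sets $Q_n^k$ grow with $n$, it follows that $\bar r_n+\Lambda_n/n\in S(Q_n^k)$ for all $n\ge G$.

It remains to verify \eqref{eq:cond} with $\kappa=G\kappa_n$, and then to apply Proposition~\ref{prop:blocks}(i). Since $\kappa_n$ is increasing, it suffices to check the inequality at an arbitrary stage $n$. If $n-s<G$, it follows from $\|D_n\|\le\rho G$. Otherwise, let $v=\min_jv_j$, evaluated after stage $n$. By concavity, $\varphi(q_n^*)\ge v$.

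Fix a group $j$, and let $t_j$ be its latest stage. Just before stage $t_j$ this group had the smallest value, and values never decrease within a block. Its value at that time was therefore at most $v$. So some action $p$ satisfies $f(p,q_t)\le v$ for all $t\in I_j\setminus\{t_j\}$. By Lemma~\ref{lem:level}, these stages contribute at most $\kappa_n-2$ to the sum of $f(p_t,q_t)-v$. Stage $t_j$ contributes at most $1$. Summing over the groups,
\begin{equation}\label{eq:groups}
\sum_{t=s+1}^n\big(f(p_t,q_t)-\varphi(q_n^*)\big)\le G(\kappa_n-1),
\end{equation}
and \eqref{eq:key} completes the proof.
\end{proof}

A stage requires one zero-sum game, one quadratic program, and at most one call each to Lemma~\ref{lem:deep} and to $p^*$. The input to Lemma~\ref{lem:deep} can be kept short. Rounding the convex weights that define each $y_j$ to multiples of $n^{-2}$, still summing to one, lowers $\varphi(y_j)$ by at most $1/n$. This adds at most $1$ to \eqref{eq:groups}, so the theorem is unaffected.

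For a horizon $n$ and $k=\lfloor\varepsilon n\rfloor$, the bound is of order
\[
\rho\,\big(m\ln(1+mn)\big)^{1/3}\big(n^{-1/3}+d^{2/3}\varepsilon^{1/3}\big).
\]
This answers the question of \citet{MMOSZ26} on efficient algorithms for the statistical problem. The exponents of $n$ and $\varepsilon$ are those of their best inefficient algorithm. Our bound has an additional logarithm, and the factor $d^{2/3}$ in its second term.

\section{Lower Bounds}\label{sec:lower}

We now show that neither exponent can be improved. Throughout this section $Q_0=\emptyset$.

\subsection{The Cube Game}

Let $\cP=[-1,1]^m$, let $\cQ$ be the set of affine maps $q:\cP\to[-4,4]^3$, and let $r(p,q)=q(p)$. Both action sets are polytopes, and $\ell=3$, $d=3(m+1)$, $\rho=8\sqrt3$. Define the cone
\[
C=\{v\in\RR^3:(1,\theta)\cdot v\le0\ \text{ for all }\theta\in[0,1]^2\},
\]
and let $p^*(q)$ be any minimizer of $\dist(q(p),C)$ over $p\in\cP$. The game and its response map depend only on $m$. Its minimax error is
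\[
\cE_n(m,k)=\inf_{\pi}\ \sup_{q_1,\dots,q_n:\ Q_n^k\ne\emptyset}\ \E\,\dist\big(\bar r_n,S(Q_n^k)\big).
\]
The strategy $\pi$ may be randomized, may depend on $n$, $k$ and the whole response map, and has no computational limit.

\begin{theorem}\label{thm:lower}
The following bounds hold for all $k\ge0$ and $n\ge16(m+k)$.
\begin{itemize}
\item[(i)] For each $\epsilon>0$ there are constants $m_\epsilon$ and $c_\epsilon>0$, depending only on $\epsilon$, such that
\[
\cE_n(m,k)\ge c_\epsilon\Big(\frac{m+k}{n}\Big)^{1/3+\epsilon}\qquad\text{whenever }m\ge m_\epsilon .
\]
\item[(ii)] There is an absolute constant $c>0$ such that
\[
\cE_n(m,k)\ge\frac{c}{\ln^3n}\Big(\frac{m+k}{n}\Big)^{1/3}\qquad\text{whenever }m\ge5(\log_2n)^4 .
\]
\end{itemize}
\end{theorem}

For $k=0$, part (ii) matches Theorem~\ref{thm:main} in both $m$ and $n$, up to a power of $\ln n$.

In the proof, the opponent moves a direction $(1,\theta)$ along a random walk on a fine grid. Each grid site has a region of $\cP$ associated with it. While the agent stays out of the current region it pays a small \emph{toll}, and when it enters it hits a \emph{wall}. Tolls and walls are arranged so that the target set stays inside $C$. The tradeoff resembles the one in online learning with switching costs, where random-walk opponents are also used \citep{DDKP14}. The main difficulty here is to keep the charges made at different sites from interfering, when there are far more sites than dimensions. This is the purpose of the following notion.

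\begin{definition}\label{def:code}
Let $0<\mu\le1$. An \emph{$(M,\mu)$-code in dimension $m_0$} consists of points $x_0,\dots,x_{M-1}\in[-1,1]^{m_0}$ and affine functions $a_j,h_j:[-1,1]^{m_0}\to[-1,1]$, $0\le j<M$, such that $a_j(x_j)=h_j(x_j)=0$ and
\[
\sign(i-j)\,a_j(x_i)\ge\mu,\qquad h_j(x_i)\ge\mu\qquad\text{for all }i\ne j .
\]
\end{definition}

\begin{lemma}\label{lem:codes}
\begin{itemize}
\item[]
\item[(i)] For integers $b\ge2$ and $\nu\ge0$, there is a $(b^\nu,\,100^{-\nu}/(2b))$-code in dimension $b+2$.
\item[(ii)] For each integer $\nu\ge1$, there is a $(2^\nu,\,1/(4\nu))$-code in dimension at most $96\nu^4$.
\end{itemize}
\end{lemma}

The codes are constructed in Appendix~B. Each code yields a lower bound, as follows.

\begin{proposition}\label{prop:lower}
Suppose that an $(M,\mu)$-code exists in dimension $m_0<m/2$, and let $K=m-2m_0+k$. If $n\ge2KM^3$, then
\[
\cE_n(m,k)\ge\frac{\mu^2KM^2}{1200\,n\,(1+\ln M)} .
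\]
\end{proposition}

We first record a standard estimate for the planar random walk. Call the elements of $\{0,\dots,M-1\}^2$ \emph{sites}. Let $X_0=(\lfloor M/2\rfloor,\lfloor M/2\rfloor)$, and let the increments $X_{j+1}-X_j$ be independent and uniform on $\{-1,1\}^2$. Let $\tau$ be the smaller of $M^2$ and the first time at which a coordinate equals $0$ or $M-1$.

\begin{lemma}\label{lem:walk}
The number $V$ of distinct sites among $X_0,\dots,X_\tau$ satisfies $\E V\ge M^2/(40(1+\ln M))$.
\end{lemma}

\begin{proof}
The case $M=1$ is trivial, so let $M\ge2$ and $R=(M-2)/2$. Since $\|X_j-X_0\|^2-2j$ is a martingale, $2\,\E\tau\ge R^2\,\Prob\{\tau<M^2\}$. Also $\E\tau\ge M^2\,\Prob\{\tau=M^2\}$. One of the two probabilities is at least $1/2$, so
\[
\E(\tau+1)\ge1+(M-2)^2/16\ge M^2/20 .
\]
The unstopped walk is at its starting point after $j$ steps with probability at most $1/(j+1)$, because $\binom{2i}{i}^2 16^{-i}\le1/(2i+1)$. By the strong Markov property, the expected number of visits to a site up to time $\tau$, given that there is one, is at most $\sum_{j=0}^{M^2}1/(j+1)\le2(1+\ln M)$. Summing over the sites gives $\E(\tau+1)\le2(1+\ln M)\,\E V$.
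\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
It suffices to consider deterministic strategies. Indeed, replacing each $p_t$ by its expectation under the fixed sequence $q_1,\dots,q_{t-1}$ defines a deterministic strategy with average reward $\E\bar r_n$. By Jensen's inequality, this does not increase the expected distance to a convex set. The opponent may thus compute $p_t$ before choosing $q_t$.

We specify an action $q$ by the function $F(\theta,p)=(1,\theta)\cdot q(p)$, and write $F_t$ for the function of $q_t$. Split the agent's action as $p=(\xi^1,\xi^2,y)$, with $\xi^1,\xi^2\in[-1,1]^{m_0}$ and $y\in[-1,1]^{m-2m_0}$. For a site $e=(e_1,e_2)$, let
\[
\theta^e=\Big(\frac{e_1+1/2}{M},\frac{e_2+1/2}{M}\Big),\qquad
H_e(p)=\frac{h_{e_1}(\xi^1)+h_{e_2}(\xi^2)}2 .
\]

\emph{Step 1: the opponent's play.} The opponent follows the walk $X_0,\dots,X_\tau$. On its first visit to a site $e$ it plays a \emph{phase} of the game, and on later visits it plays no stage. At a stage $t$ of the phase, if $H_e(p_t)\ge\mu/8$, it plays the toll
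\begin{equation}\label{eq:toll}
F_t(\theta,p)=\frac{\mu}{2M}H_e(p)-\sum_{l=1}^2(\theta_l-\theta_l^e)\,a_{e_l}(\xi^l).
\end{equation}
Otherwise it plays a wall. The $j$-th wall of the phase is
\begin{equation}\label{eq:wall}
F_t(\theta,p)=\begin{cases}\frac\mu4(1+\sigma_{e,j}\,y_j)-H_e(p),&j\le m-2m_0,\\[2pt]
\frac\mu4-H_e(p),&m-2m_0<j\le K,\end{cases}
\end{equation}
where $\sigma_{e,j}\in\{-1,1\}$ is chosen so that $\sigma_{e,j}y_j\ge0$ at $p=p_t$. All these actions belong to $\cQ$. The phase ends after $K$ walls or $KM$ stages, whichever comes first.

The phases use at most $KM^3\le n/2$ stages. In the remaining stages the opponent plays the zero map. There are at least $K\ge k+1$ of them, so the zero map belongs to $Q_n^k$, and $Q_n^k\ne\emptyset$.

\emph{Step 2: the target lies in $C$.} Fix a realization of the walk and a point $\theta\in[0,1]^2$. Choose a site $i$ with $|\theta_l-\theta_l^i|\le1/(2M)$ for $l=1,2$. Let $p_\theta=(x_{i_1},x_{i_2},y)$, where $y_j=-\sigma_{i,j}$ if that sign was chosen during play, and $y_j=0$ otherwise. We claim that $F_t(\theta,p_\theta)\le0$ at all but at most $k$ stages.

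Consider first a phase at a site $e\ne i$. There $\mu/2\le H_e(p_\theta)\le1$, so every wall is nonpositive at $p_\theta$. In \eqref{eq:toll}, the product $(\theta_l-\theta_l^e)a_{e_l}(x_{i_l})$ vanishes if $i_l=e_l$, and is at least $\mu/(2M)$ otherwise. The latter case occurs for some $l$, so the toll is nonpositive as well.

In the phase at $i$, if there is one, we have $H_i(p_\theta)=0$ and $a_{i_l}(x_{i_l})=0$. The toll and the walls with $j\le m-2m_0$ therefore vanish at $p_\theta$. At most $k$ walls remain, which proves the claim.

Now let $q\in Q_n^k$. For each $\theta$, this action is a convex combination of those $q_t$ with $F_t(\theta,p_\theta)\le0$. Hence $\max_\theta\min_p(1,\theta)\cdot q(p)\le0$. By the minimax theorem, some $p$ has $q(p)\in C$, and then so does $p^*(q)$. Thus $S(Q_n^k)\subset C$. Since $\|(1,\theta)\|\le\sqrt3$, we obtain
\begin{equation}\label{eq:distlower}
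\dist\big(\bar r_n,S(Q_n^k)\big)\ge\frac1{\sqrt3\,n}\max_{\theta\in[0,1]^2}\sum_{t=1}^nF_t(\theta,p_t).
\end{equation}

\emph{Step 3: the average reward is far from $C$.} Define the \emph{gain} of the phase at $e$ as the sum of $F_t(\theta^e,p_t)$ over its stages. A toll contributes at least $\mu^2/(16M)$, and a wall at least $\mu/8\ge\mu^2/16$. A phase contains $K$ walls or lasts $KM$ stages, so its gain is at least $K\mu^2/16$.

For $j\le\tau$, let $\Phi_j(\theta)$ be the sum of $F_t(\theta,p_t)$ over the phases played at $X_0,\dots,X_j$. Then
\[
\sum_{t=1}^nF_t(\theta^{X_\tau},p_t)=\Phi_\tau(\theta^{X_\tau})
=(\text{sum of all gains})+\sum_{j<\tau}\big(\Phi_j(\theta^{X_{j+1}})-\Phi_j(\theta^{X_j})\big).
\]
The function $\Phi_j$ is affine. Both it and the event $\{j<\tau\}$ are determined by $X_0,\dots,X_j$, and the next increment of the walk has mean zero. As $\tau$ is bounded, the last sum has mean zero. For some realization of the walk, the left side is therefore at least $K\mu^2\,\E V/16$. The proposition follows from \eqref{eq:distlower} and Lemma~\ref{lem:walk}, since $640\sqrt3<1200$.
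\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For (i), choose an integer $b\ge2$ with $b^\epsilon\ge100$, and let $m_\epsilon=4(b+2)$. For (ii), let $b=2$. In both cases let $M=b^\nu$ be the largest power of $b$ with $2(m+k)M^3\le n$, and take the corresponding code of Lemma~\ref{lem:codes}.

Its dimension satisfies $m_0\le m/4$. In case (ii) this holds because $1\le\nu\le\frac13\log_2n$ and $384/81<5$. Hence $(m+k)/2\le K\le m+k$, and $2KM^3\le n<4Kb^3M^3$. Proposition~\ref{prop:lower} gives
\[
\cE_n(m,k)\ge\frac{\mu^2}{4800\,b^3M(1+\ln M)} .
\]
In case (i), $\mu\ge M^{-\epsilon}/(2b)$, so the right side is at least $c_\epsilon M^{-1-3\epsilon}$. In case (ii), $\mu=1/(4\nu)$, so it is at least $c/(M\ln^3n)$. Finally, $1/M\ge((m+k)/n)^{1/3}$.
\end{proof}

\subsection{The Two Rates Cannot Be Combined}

Theorem~\ref{thm:main} gives the rate $n^{-1/2}$ for $S(\cQ)$ when $Q_0=\cQ$, and the cube-root rate for the smaller target when $Q_0=\emptyset$. One might hope for a single strategy that has both guarantees on all sequences. A variant of the last construction rules this out.

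\begin{proposition}\label{prop:tradeoff}
For each $\epsilon\in(0,1/2)$ there are a game with $\ell=4$ and a response map with the following property. For every $A>0$ and all sufficiently large $n$, a strategy that has $\E\dist(\bar r_n,S(\cQ))\le A/\sqrt n$ on all sequences has $\E\dist(\bar r_n,S(Q_n))\ge n^{-1/4-\epsilon}$ on some sequence.
\end{proposition}

\begin{proof}
Let $\delta=\epsilon/4$, choose an integer $b$ with $b^\delta\ge100$, and let $m_0=b+2$. Take $\cP=[-1,1]^{2m_0+1}\times[0,1]$, denote the last coordinate by $\zeta$, and let $p^0=(0,\dots,0,1)$. Let $\cQ$ consist of the affine maps $\cP\to[-4,4]^4$ whose fourth coordinate is nonpositive at $p^0$, and let $r(p,q)=q(p)$. The response to $q$ is an action with $q(p)\in C'=C\times(-\infty,0]$ if there is one, and $p^0$ otherwise. The fourth coordinate is thus nonpositive on $S(\cQ)$.

As before, we may assume that the strategy is deterministic. Let $M$ be the smallest power of $b$ with $M\ge n^{1/4+\delta}$, and use the code of Lemma~\ref{lem:codes}(i), for which $\mu\ge M^{-\delta}/(2b)$. The opponent plays as in Step~1 above, with $k=0$ and $K=1$, and with three changes. The function $H_e$ is replaced by $H_e+2\zeta$. A phase ends after one wall or $L=\lfloor n/M^2\rfloor$ stages, where $L\ge n/(2M^2)$ for large $n$. The fourth coordinate of a wall equals its first, and is zero for the other actions. A wall is negative at $p^0$, so all these actions belong to $\cQ$.

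Take $\zeta=0$ in $p_\theta$. Step~2 then gives $(\alpha,\alpha\theta,1-\alpha)\cdot q_t(p_\theta)\le0$ for all $t$, all $\theta\in[0,1]^2$ and all $\alpha\in[0,1]$. The vectors $(\alpha,\alpha\theta,1-\alpha)$ form a compact convex set, so the minimax theorem yields $S(Q_n)\subset C'$. Hence \eqref{eq:distlower} remains valid.

Each wall adds at least $\mu/8$ to the fourth coordinate of $n\bar r_n$. By the assumed guarantee, the number of walls is at most $8A\sqrt n/\mu$. This is $O(M^{2-3\delta})$, because $\sqrt n\le M^{2/(1+4\delta)}\le M^{2-4\delta}$. By Lemma~\ref{lem:walk}, it is below $\E V/2$ for large $n$. All gains are nonnegative, and a phase without a wall gains at least $L\mu^2/(16M)$. By Step~3, on some sequence
\[
\dist\big(\bar r_n,S(Q_n)\big)\ge\frac{L\mu^2\,\E V}{32\sqrt3\,Mn}\ge c'M^{-1-3\delta}\ge c''n^{-1/4-3\delta},
\]
with $c',c''>0$ depending only on $\epsilon$. For large $n$ this exceeds $n^{-1/4-\epsilon}$.
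\end{proof}

\section{Application to Constrained Regret Minimization}\label{sec:app}

The generalized no-regret problems of \citet{BS15} are specified by response maps, so our algorithms apply to each of them. We illustrate this with regret minimization under average cost constraints \citep{MTY09}, whose opportunistic form was considered by \citet{BMS14}.

Let $u(p,q)$ be a scalar reward and $c(p,q)$ a cost vector, both affine in each argument. Let $\Gamma$ be a closed convex set such that each $q$ admits an action $p$ with $c(p,q)\in\Gamma$. The response $p^*(q)$ is a solution of the convex program
\[
u_\Gamma^*(q)=\max\{u(p,q):p\in\cP,\ c(p,q)\in\Gamma\}.
\]
For a convex set $Q$, let $u_Q$ be the largest convex function on $Q$ that does not exceed $u_\Gamma^*$. The algorithm of Bernstein and Shimkin attains the benchmark $u_{\cQ}$. On $Q$ we have $u_Q\ge u_{\cQ}$, and $u_Q=u_\Gamma^*$ whenever $u_\Gamma^*$ is convex there. Write $\bar u_n$, $\bar c_n$ and $\bar q_n$ for the average reward, cost and action of the opponent.

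\begin{corollary}
Apply Algorithm~\ref{alg:main} to $r(p,q)=(u(p,q),c(p,q),q)$, and let $\delta_n$ be the right side of \eqref{eq:main}. For every $n$ there is a point $\tilde q_n\in Q_n$ such that
\[
\dist(\bar c_n,\Gamma)\le\delta_n,\qquad\|\tilde q_n-\bar q_n\|\le\delta_n,\qquad\bar u_n\ge u_{Q_n}(\tilde q_n)-\delta_n .
\]
\end{corollary}

\begin{proof}
The point $(\tilde u_n,\tilde c_n,\tilde q_n)=\bar r_n+\Lambda_n/n$ belongs to $S(Q_n)$ and is within $\delta_n$ of $\bar r_n$. Convexity of $\Gamma$ gives $\tilde c_n\in\Gamma$, and Jensen's inequality gives $\tilde u_n\ge u_{Q_n}(\tilde q_n)$.
\end{proof}

The same proof applies to the algorithm of Section~\ref{sec:outliers}, with $Q_n^k$ and the bound of Theorem~\ref{thm:outliers}.

\section{Conclusion}\label{sec:conc}

We have shown that response-based approachability can adapt to the opponent's actual play, at the cost of an additional zero-sum game or quadratic program per stage. The resulting convergence exponent is $1/3$, and no larger exponent holds for all games, even with unlimited computation. The same is true of the exponent of the fraction of outliers.

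Some gaps remain. Our upper and lower bounds differ by a power of $\ln n$. For a fixed dimension $m$, the lower bound shows that the best exponent tends to $1/3$ as $m$ grows, but does not determine it. In the problem with outliers, $k$ is an input to the algorithm, and we do not know the correct dependence on $d$.

\section*{Appendix A. Proof of Lemma~\ref{lem:deep}}

We reweight the points until none of them dominates in any direction. The idea comes from radial isotropic position \citep{Forster02} and outlier removal \citep{DV04}; radial isotropy was applied to centerpoints by \citet{Cher24}.

Let $J=4k+1$ and $\hat y_i=(1,y_i)\in\RR^{d+1}$. Repeatedly remove a maximal linearly independent subfamily from the remaining vectors $\hat y_i$, until none is left. The spans of these subfamilies are nested, and their sizes lie in $\{1,\dots,d+1\}$. If each size occurred at most $4k$ times, there would be at most $2k(d+1)(d+2)<G$ vectors. Hence there are $J$ disjoint bases $B_1,\dots,B_J$ of one subspace. Let $E$ be the set of their indices, and express the vectors $\hat y_i$, $i\in E$, in the coordinates of $B_1$.

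For positive weights $(w_i)_{i\in E}$, define
\[
\Sigma=\sum_{i\in E}w_i^2\,\hat y_i\hat y_i^\top,\qquad \tau_i=w_i^2\,\hat y_i^\top\Sigma^{-1}\hat y_i .
\]
Start with all weights equal to $1$, and call the resulting matrix $\Sigma_0$. While some $\tau_i$ exceeds $2/J$, halve the weight of one such index. At termination, return $z=\sum_{i\in E}w_iy_i/\sum_{i\in E}w_i$.

\emph{Running time.} A halving multiplies $\det\Sigma$ by $1-\frac34\tau_i\le e^{-3/(2J)}$. After $t$ halvings, some basis $B_j$ has received at most $t/J$ of them. Keeping only its terms in $\Sigma$ shows that $\det\Sigma\ge4^{-t/J}(\det B_j)^2$. Since $\frac32-\ln4>\frac19$, it follows that
\[
t\le9J\,\ln\frac{\det\Sigma_0}{\min_j(\det B_j)^2}.
\]
For rational input this is polynomial in the input length. The weights are powers of two that are at least $2^{-t}$, so each iteration takes polynomial time.

\emph{Correctness.} Suppose that $z\notin\conv\{y_i:i\in E\setminus I\}$ for some $I$ with $|I|\le k$. The set $E\setminus I$ is nonempty, as $|E|\ge J$. There is then an affine function $h$ with $h(z)=0$ and $h(y_i)<0$ for all $i\in E\setminus I$. The numbers $a_i=w_ih(y_i)$, $i\in E$, sum to zero, at most $k$ of them are positive, and $a=\max_i|a_i|>0$. Since $h(y_i)$ is a linear function of $\hat y_i$, the Cauchy--Schwarz inequality gives $a_i^2\le\tau_i\sum_ja_j^2$. Therefore
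\[
a^2\le\frac2J\sum_ja_j^2\le\frac{2a}J\sum_j|a_j|=\frac{4a}J\sum_{j:\,a_j>0}a_j\le\frac{4k}{J}\,a^2<a^2,
\]
a contradiction. \qed

\section*{Appendix B. Proof of Lemma~\ref{lem:codes}}

Both codes compare two numbers through the first digit in which they differ. The correction terms in the first code were suggested by the area coordinate of the Heisenberg group, and by its vertical curves of large dimension \citep[see][]{AY24}. The second code uses the standard fingerprinting of prefixes from communication complexity \citep{KN97}.

\medskip\noindent(i) Write $i\in\{0,\dots,b^\nu-1\}$ in base $b$ as $i_1\dots i_\nu$, with the most significant digit first. Let $\chi$ be one of the two functions on pairs of digits
\[
\chi_1(u,v)=\sign(u-v),\qquad\chi_2(u,v)=|\sign(u-v)| .
\]
With $t,t'$ ranging over $\{1,\dots,\nu\}$, define
\[
\alpha_\chi(i)=\sum_{t'<t}10^{-t-t'}\chi(i_t,i_{t'}),\qquad
\beta_\chi(j)=\sum_{t<t'}10^{-t-t'}\chi(j_t,j_{t'}),
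\]
\[
\Psi_\chi(i,j)=\sum_{t,t'}10^{-t-t'}\chi(i_t,j_{t'})-\alpha_\chi(i)-\beta_\chi(j).
\]
The pair $(t,t')$ contributes to $\Psi_\chi(i,j)$ the amount $10^{-t-t'}$ times
\[
\begin{cases}
\chi(i_t,j_{t'})-\chi(i_t,i_{t'}),&t'<t,\\
\chi(i_t,j_t),&t'=t,\\
\chi(i_t,j_{t'})-\chi(j_t,j_{t'}),&t'>t .
\end{cases}
\]
This factor has absolute value at most $2$, and vanishes when $i$ and $j$ agree in position $\min\{t,t'\}$. In particular $\Psi_\chi(j,j)=0$. If $i\ne j$ first differ in position $t_0$, only pairs with $t,t'\ge t_0$ contribute, so
\[
\big|100^{t_0}\Psi_\chi(i,j)-\chi(i_{t_0},j_{t_0})\big|\le2\big((10/9)^2-1\big)<\tfrac12 .
\]
Hence both $\sign(i-j)\Psi_{\chi_1}(i,j)$ and $\Psi_{\chi_2}(i,j)$ are at least $100^{-\nu}/2$.

Let $x_i\in[-1,1]^{b+2}$ have a coordinate $x_i(u)=\sum_{t:\,i_t=u}10^{-t}$ for each digit $u$, and a coordinate $x_i(\chi)=\alpha_\chi(i)$ for each of $\chi_1,\chi_2$. The affine function
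\[
x\mapsto\sum_{u=0}^{b-1}x(u)\sum_{t'}10^{-t'}\chi(u,j_{t'})-x(\chi)-\beta_\chi(j)
\]
equals $\Psi_\chi(i,j)$ at $x_i$. On the cube its absolute value is at most $b/9+1+1/81\le b$. Dividing it by $b$ gives $a_j$ for $\chi=\chi_1$, and $h_j$ for $\chi=\chi_2$.

\medskip\noindent(ii) Let $J=32\nu^3$. Assign to each binary string $\omega$ of length at most $\nu$ a vector $u(\omega)\in\{-1,1\}^J$, so that $|u(\omega)\cdot u(\omega')|\le J/(2\nu)$ whenever $\omega\ne\omega'$. Such vectors exist: by Hoeffding's inequality and a union bound, independent uniform choices fail with probability at most $2^{2\nu+1}\cdot2e^{-4\nu}<1$.

Identify $i$ with its binary string $i_1\dots i_\nu$, and let $i_{<t}$ be its prefix of length $t-1$. The point $x_i$ consists of $2\nu+1$ segments of length $J$:
\[
x_i^{(0)}=u(i),\qquad x_i^{(t,0)}=u(i_{<t}),\qquad x_i^{(t,1)}=i_t\,u(i_{<t})\qquad(1\le t\le\nu).
\]
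Its dimension is at most $96\nu^4$. Define
\[
h_j(x)=\frac12-\frac{x^{(0)}\cdot u(j)}{2J},\qquad
a_j(x)=\frac1{2\nu J}\sum_{t=1}^\nu\big(x^{(t,1)}-j_t\,x^{(t,0)}\big)\cdot u(j_{<t}).
\]
Both functions map the cube into $[-1,1]$ and vanish at $x_j$. For $i\ne j$ we have $h_j(x_i)\ge1/4$, and
\[
2\nu J\,a_j(x_i)=\sum_{t=1}^\nu(i_t-j_t)\,u(i_{<t})\cdot u(j_{<t}).
\]
The terms before the first differing position vanish, and the term at that position equals $J\sign(i-j)$. The later terms have total absolute value at most $J/2$. Hence $\sign(i-j)\,a_j(x_i)\ge1/(4\nu)$. \qed

\end{document}
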